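# Sharp Thresholds for On-Line Coalition Structure Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $a$ agents seeks a partition into coalitions whose total value is within a factor $k$ of the optimum. Coalition values are nonnegative. Sandholm et al. (1998) proved that any such guarantee requires a search of $2^{a-1}$ coalition structures, and that this many give $k=a$. They asked what is gained by on-line search control, in which the values seen so far determine where to look next.

We answer this for deterministic search that observes only the exact total value of each structure it visits. For every $k$ we determine the number of visits needed, up to a factor $1+o(1)$. The optimum takes exactly $2^a-a$ visits, whereas a search fixed in advance needs $a^{\Omega(a)}$ for any constant bound. The bound 3 takes only $(1+o(1))2^{a-1}$ visits, but every bound below 3 takes $(1-o(1))2^a$. For each fixed $k\ge2$ we also find the order of the second term.

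A single anytime algorithm attains all of these estimates and reaches the optimum one visit later than the minimum. Such a loss cannot be avoided: for $a\ge4$, no on-line anytime algorithm is best at every budget. Sandholm et al. suggested the same for off-line search, and we confirm it for infinitely many $a$.

## Introduction

Agents who divide themselves into coalitions face superexponentially many choices. Evaluating one choice may mean running a simulation, solving a planning problem, or trying out an organization. It is therefore important to know how many evaluations a guarantee of quality costs.

Sandholm et al. (1998; 1999) found the cost of the first finite guarantee and gave an anytime algorithm that improves on it. That algorithm follows an order fixed in advance. They left three questions open.

1. Does it help to redirect the search according to the values observed?
2. Does it matter whether one observes the values of individual coalitions or only their sum?
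3. Can one anytime algorithm be best for every amount of search?

This paper answers the three questions for on-line search. Let $n_a(k)$ be the number of coalition structures that a deterministic on-line algorithm must visit to guarantee the bound $k$, when values are nonnegative and only exact totals are observed.

| Bound | $n_a(k)$ | Reference |
|---|---|---|
| $k\ge a$ | $2^{a-1}$ | Sandholm et al. |
| fixed $k\ge3$ | $2^{a-1}+\Theta\big(\binom as\big)$, where $s=\lfloor (a-1)/\lfloor k\rfloor\rfloor$ | Theorems 2, 3 |
| fixed $2\le k<3$ | $2^a-\Theta(2^a/\sqrt a)$ | Theorems 2, 4 |
| fixed $1<k<2$ | $2^a-O(2^a/\sqrt a)$ | Theorems 1, 4 |
| $k=1$ | $2^a-a$ | Theorem 1 |

The implied constants may depend on $k$. Thus, for large $a$, the best guarantee falls from $a$ to 3 almost as soon as any guarantee is possible. It stays at exactly 3 while the amount of search nearly doubles, and then it falls to 1.

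These results count visits. Running time is a separate matter, but the bound 3 can also be reached with $O(a2^a)$ operations (Theorem 5).

## Model of on-line coalition structure generation

Let $A=\{1,\dots,a\}$, with $a\ge4$ throughout, and write $\bar S=A\setminus S$. A *game* assigns a real value $v_S\ge0$ to each nonempty coalition $S\subseteq A$. A *coalition structure*, or *node*, is a partition $P$ of $A$, and its coalitions are its *blocks*. Put

$$V(P)=\sum_{S\in P}v_S,\qquad V^*=\max_P V(P).$$

For an arbitrary real vector $x$ indexed by coalitions, define $V_x$ in the same way.

An *on-line algorithm* visits nodes one at a time. A visit to $P$ reveals $V(P)$ and nothing else, and the next node may depend on all earlier answers. The algorithm returns the best node it has visited, whose value we call $W$. It *establishes the bound $k$* if $V^*\le kW$ in every game. The least worst case number of visits of such an algorithm is $n_a(k)$. An *off-line* algorithm is one whose visits do not depend on the answers.

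Allowing the algorithm to return an unvisited node would change $n_a(k)$ by at most one. Algorithms are deterministic. Our lower bounds on $n_a(k)$ also apply to randomized algorithms that never violate their bound, because each proof examines a single run.

## The search graph and what a visit reveals

Level $l$ of the coalition structure graph consists of the nodes with $l$ blocks. The bottom two levels contain $\{A\}$ and the nodes $\{S,\bar S\}$, which makes $2^{a-1}$ nodes. The top node $P_0$ consists of singletons. Let $P_S$ be the node in which $S$ is a block and every other agent is alone.

Define the *surplus* of $S$ by $u_S=v_S-\sum_{i\in S}v_{\{i\}}$. Singletons have surplus zero, and

$$u_S=V(P_S)-V(P_0),\qquad V(P)=V(P_0)+\sum_{S\in P}u_S. \tag{1}$$

These identities hold for every real vector $x$. So $V_x$ is determined by its values at $P_0$ and at the nodes $P_S$ with $|S|\ge2$. Those values can be prescribed freely, by choosing first the singleton coordinates and then each $x_S$. Hence

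$$\text{the functions } V_x \text{ form a vector space of dimension } 2^a-a. \tag{2}$$

### Probes

Suppose that $P_0$ has been visited. To *probe* a coalition $S$ with $|S|\ge2$, find a partition of $\bar S$ into singletons and previously probed coalitions that has maximum total surplus. Then visit this partition together with the block $S$. By (1) and induction, the answer reveals $u_S$. A coalition is *open* if it is neither a singleton nor probed.

**Lemma 1.** *After any sequence of probes, a node with no open block has value at most $W$. Suppose also that every coalition is a block of some visited node. Then a node with $j$ open blocks has value at most $(j+1)W$, and at most $jW$ if these blocks cover $A$.*

**Proof.** Let $P\ne P_0$ have no open block, and let $S$ be its block that was probed last. The other blocks of $P$ were available at that probe. The node visited then is therefore at least as good as $P$.

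Under the additional assumption, nonnegativity gives $v_S\le W$ for every $S$. Breaking the open blocks of a node into singletons gives a node of value at most $W$. Hence the blocks that are not open have total value at most $W$. $\square$

### The flat run

For the lower bounds, take an algorithm that establishes a finite bound $k$ and answer 1 to every visit. The game $v_S=|S|/a$ gives these answers. We call this the *flat run* and denote its set of visited nodes by $N$.

A game is *consistent* if $V(Q)=1$ for all $Q\in N$. The algorithm behaves identically on all consistent games, so

$$V^*\le k\quad\text{in every consistent game.} \tag{3}$$

In particular, every coalition is a block of a node in $N$, since otherwise its value could be raised without limit. Adding up block sizes gives $a|N|\ge\sum_S|S|=a2^{a-1}$.

If equality holds, every coalition occurs exactly once. The $2^a-2$ proper coalitions then fill $2^{a-1}-1$ nodes with at least two blocks each, so $N$ consists of the bottom two levels. This recovers the threshold and uniqueness theorem of Sandholm et al. (1998).

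Call a proper coalition $S$ *isolated* if no node of $N$ other than $\{S,\bar S\}$ has $S$ or $\bar S$ as a block.

**Lemma 2.** *If a node $P$ has at least three blocks, and all but at most one of them are isolated, then $k\ge|P|$.*

**Proof.** Choose $R\in P$ so that the other blocks are isolated, and fix $i\in R$. Give value 1 to the coalitions containing $i$ and value 0 to the rest. Every node now has value 1.

For each $S\in P\setminus\{R\}$, exchange the values of $S$ and $\bar S$. No block of $P$ is the complement of another, so the exchanges do not conflict and $v_R$ remains 1. The new game is consistent because the blocks are isolated, and it has $V(P)=|P|$. Apply (3). $\square$

## Minimal search to establish optimality

**Theorem 1.** $n_a(1)=2^a-a$.

**Proof.** Visit $P_0$ and probe the $2^a-a-1$ coalitions of size at least 2, in any order. Lemma 1 gives $W=V^*$.

Conversely, suppose that the flat run has $|N|<2^a-a$. By (2), some nonzero function $V_x$ vanishes on $N$. After changing the sign of $x$ if necessary, $V_x(P)>0$ for some $P$. For small $\varepsilon>0$, the values $v_S=|S|/a+\varepsilon x_S$ form a consistent game with $V(P)>1$. By (3), $k>1$. $\square$

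## Lowering the bound with on-line search

The search in Theorem 1 gives no finite bound until it ends. We now arrange the probes so that strong bounds arrive early.

Put $h=\lfloor a/2\rfloor$. Let $\mathcal L$ consist of the coalitions with $2\le|S|<a/2$ and, if $a$ is even, the coalitions of size $h$ that contain agent 1. It has one member from each complementary pair in which both sets have at least two agents. Thus $|\mathcal L|=2^{a-1}-a-1$.

---

**Algorithm 1. ON-LINE-STRUCTURE-SEARCH**

1. Visit the bottom two levels, and then the top node.
2. Probe the coalitions of $\mathcal L$ in order of increasing size. Among those of size $h$, leave the ones containing agent 1 until last.
3. Compute the remaining surpluses from $u_{\bar S}=V(\{S,\bar S\})-V(P_0)-u_S$ and $u_A=V(\{A\})-V(P_0)$. Visit a node of maximum total surplus.

On interruption, return the best node visited.

---

Step 1 is also how the algorithm of Sandholm et al. begins.

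**Theorem 2.** *Algorithm 1 establishes*

1. *the bound $a$ after $2^{a-1}$ visits;*
2. *the bound $\lceil a/(s+1)\rceil$ after $2^{a-1}+1+\sum_{j=2}^s\binom aj$ visits, for each integer $1\le s<a/2$;*
3. *the bound 2 after $2^a-a-\binom{a-1}{h-1}$ visits;*
4. *the bound 1 after $2^a-a+1$ visits.*

**Proof.** Every coalition occurs in the bottom two levels. After they are visited, $v_S\le W$ for all $S$, which gives part 1. From then on Lemma 1 applies in full.

In part 2, every open coalition has at least $s+1$ agents. Consider a node with $j$ open blocks. If they cover $A$, then $j\le a/(s+1)$. Otherwise

$$j+1\le\left\lfloor\frac{a-1}{s+1}\right\rfloor+1=\left\lceil\frac a{s+1}\right\rceil.$$

Lemma 1 gives the claim in both cases.

In part 3, the members of $\mathcal L$ still unprobed are those of size $h$ that contain agent 1. If $a$ is even, every open coalition has size at least $a/2$. If $a$ is odd, every open coalition either has size at least $h+1$, or has size $h$ and contains agent 1. In both cases two disjoint open coalitions cover $A$, so Lemma 1 gives the bound 2.

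Part 4 follows from (1). $\square$

The next theorem shows that part 2 is close to the best possible, even when only the visits beyond the compulsory $2^{a-1}$ are counted.

**Theorem 3.** *Let $3\le K\le a-1$ be an integer, let $K\le k<K+1$, and put $s=\lfloor(a-1)/K\rfloor$. Then*

$$\frac1{2K^2}\binom as\ \le\ n_a(k)-2^{a-1}\ \le\ 2\binom as .$$

**Proof.** We have $s+1=\lceil a/K\rceil$ and $1\le s<a/3$. Theorem 2(2) therefore gives the bound $K$. Since $\binom a{j-1}\le\frac12\binom aj$ for $j\le s$, it uses at most $2\binom as$ extra visits.

For the lower bound, consider the flat run and define

$$\psi(S)=\begin{cases}0,&|S|\le s,\\ |S|/a,&s<|S|<a-s,\\ 1,&|S|\ge a-s.\end{cases}$$

Since $\psi(S)+\psi(\bar S)=1$, the sum of $\psi$ over all coalitions is $2^{a-1}$.

Every node $Q$ satisfies $V_\psi(Q)\le1$. Indeed, if one block has size at least $a-s$, the others have weight zero. Otherwise each block $S$ has weight at most $|S|/a$. If $Q$ has at least three blocks, and $j\ge1$ of them have size $s$, then no block has size $a-s$ or more. In that case $V_\psi(Q)\le1-js/a$.

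Let $d_1$ count the coalitions of size $s$ that occur in a node of $N$ with at least three blocks. Let $d_2$ count the other coalitions of size $s$ that are not isolated. For each $S$ of the second kind, $\{S,\bar S\}$ belongs to $N$, because $S$ must occur somewhere. Also $\bar S$ occurs in a further node. Therefore

$$2^{a-1}+d_2\ \le\ \sum_{Q\in N}V_\psi(Q)\ \le\ |N|-\frac sa\,d_1 .$$

It follows that $|N|-2^{a-1}\ge(d_1+d_2)s/a$.

Choose $K$ disjoint coalitions of size $s$ uniformly at random. If $d_1+d_2<\binom as/K$, then with positive probability all $K$ are isolated. At least one agent is left over. Putting the leftover agents in one block and applying Lemma 2 would give $k\ge K+1$. Hence

$$|N|-2^{a-1}\ge\frac s{Ka}\binom as .$$

Finally, $s\ge(s+1)/2\ge a/(2K)$. $\square$

## Minimal search to establish a bound below three

Theorem 3 gives $n_a(3)=2^{a-1}+O(1.89^a)$. Any improvement on the bound 3 costs almost twice as much.

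**Theorem 4.**

1. *For every $k<3$, even one that depends on $a$,*
$$n_a(k)\ge2^a\big(1-17\sqrt{(\ln a)/a}\,\big).$$
2. *For every fixed $k<3$ there is a constant $c_k$ such that $n_a(k)\ge2^a(1-c_k/\sqrt a)$.*

An algorithm with nearly $2^a$ visits need not leave any coalition isolated, so Lemma 2 is no longer enough. We show that it must leave many larger groups of coalitions within which value can be moved undetected. A random ordering of the agents then locates two groups that can be exploited together.

We use $\binom aj\le2^a/\sqrt a$ and two standard facts.

- **Hoeffding's inequality** (Hoeffding 1963). Take $\ell$ samples, with or without replacement, from a population of zeros and ones. The probability that their mean exceeds the population mean by at least $\eta$ is at most $e^{-2\eta^2\ell}$. The same holds for the lower tail.
- **The ballot theorem** (Feller 1968). Randomly order $m$ objects, of which $z<m/2$ are marked. With probability $1-2z/m$, fewer than half of the objects in every nonempty initial segment are marked.

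### The observation graph

Put $t=\frac12\sqrt{a\ln a}$. We may assume $t<a/6$. In the finitely many other cases, part 1 is vacuous and part 2 follows by enlarging $c_k$.

Call $S$ *large* if $|S|\ge a/2-t$. By Hoeffding's inequality, at most $2^a/\sqrt a$ subsets of $A$ are not large. A node has at most two large blocks.

Form a multigraph whose vertices are the large coalitions. Each node of the flat run with two large blocks contributes an edge between them. Each node with exactly one contributes a loop. Every vertex meets an edge or a loop.

By a *tree* we mean a connected component that is a tree. It has no loops or parallel edges, and it has at least two vertices. A tree has one edge fewer than it has vertices. Every other component has at least as many edges as vertices, counting loops as edges. If there are $\tau$ trees, then

$$|N|\ge2^a-2^a/\sqrt a-\tau. \tag{4}$$

It remains to bound $\tau$.

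A vertex $S$ of a tree is disjoint from a large neighbor, so both $|S|$ and $|\bar S|$ exceed $a/3$. Let $X(S)$ be the side of the tree's bipartition that contains $S$, and let $Y(S)$ be the other side. Adding a constant to the values on one side and subtracting it on the other changes no value $V(Q)$ with $Q\in N$.

**Lemma 3.** *Let $S\subsetneq S'$ be vertices of different trees, and let $0\le\delta<1$. Suppose that a probability distribution $w$ on $A$, supported in $S'\setminus S$, satisfies $w(T)\ge1-\delta$ for all $T\in Y(S)\cup X(S')$. Then $k\ge3-2\delta$.*

**Proof.** Start from $v_T=w(T)$, which gives every node value 1. Subtract $1-\delta$ on $Y(S)\cup X(S')$, and add $1-\delta$ on $X(S)\cup Y(S')$. The resulting game is nonnegative and consistent. Singletons are not large, so their values are unchanged.

Let $T'$ be a neighbor of $S'$. The sets $S$, $T'$ and $S'\setminus S$ are pairwise disjoint. The node consisting of $S$, $T'$ and singletons therefore has value $2(1-\delta)+1$. Apply (3). $\square$

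The *gap* of an edge $ST$ is $A\setminus(S\cup T)$. It has at most $2t$ agents. An agent outside the gap belongs to exactly one end of the edge.

### Counting the trees

**Proof of Theorem 4(1).** For a tree $C$, let $Z_C$ be the union of its gaps. An agent outside $Z_C$ belongs to every coalition on one side of $C$ and to none on the other side. The trees have fewer than $2^a$ edges in total. So the number of trees with $|Z_C|>a/12$ is at most

$$\frac{2t\,2^a}{a/12}=12\cdot2^a\sqrt{(\ln a)/a}.$$

In each remaining tree $C$, fix a vertex $S_C$. Order the agents uniformly at random. Say that $C$ *succeeds* if:

- $S_C$ is an initial segment of the order;
- every nonempty final segment of $S_C$ has fewer than half of its agents in $Z_C$; and
- every nonempty initial segment of $\bar S_C$ has fewer than half of its agents in $Z_C$.

The first event has probability at least $\sqrt a/2^a$. Given that event, the orders of $S_C$ and $\bar S_C$ are uniform and independent. At most a quarter of either set lies in $Z_C$. By the ballot theorem, $C$ succeeds with probability at least $\sqrt a/(4\cdot2^a)$.

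Suppose that two trees $C$ and $C'$ succeed in the same order, with $S_C\subsetneq S_{C'}$. Each of $Z_C$ and $Z_{C'}$ contains fewer than half of the agents in $S_{C'}\setminus S_C$. So some agent $i$ in this difference lies in neither. This agent belongs to every coalition of $Y(S_C)\cup X(S_{C'})$. Lemma 3, with $w$ concentrated on $i$ and $\delta=0$, gives $k\ge3$, a contradiction.

The successes are therefore disjoint events, and at most $4\cdot2^a/\sqrt a$ trees remain. By (4),

$$|N|\ge2^a\Big(1-\frac5{\sqrt a}-12\sqrt{\frac{\ln a}a}\Big)\ge2^a\Big(1-17\sqrt{\frac{\ln a}a}\Big).\qquad\square$$

To remove the logarithm, we let $w$ spread over several agents and use all vertices of each tree.

**Proof of Theorem 4(2).** Fix $0<\delta\le1/2$ with $k<3-2\delta$. For a tree $C$, put

$$\Delta_C=\sum_{S\in C}\big|a-2|S|\big|.$$

The gap of an edge $ST$ has size $(a/2-|S|)+(a/2-|T|)$. Hence the gaps along any path in $C$ contain at most $\Delta_C$ agents in total. Membership of every other agent alternates along the path. For $S\in C$ this gives

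$$\begin{aligned}|S\setminus T|&\le\Delta_C&&\text{for }T\in X(S),\\ |\bar S\setminus T|\le\Delta_C\ \text{ and }\ |S\cap T|&\le\Delta_C&&\text{for }T\in Y(S).\end{aligned} \tag{5}$$

Call $C$ *narrow* if $\Delta_C\le\delta a/6$. By the Cauchy–Schwarz inequality, $\sum_{S\subseteq A}|a-2|S||\le2^a\sqrt a$. So at most $6\cdot2^a/(\delta\sqrt a)$ trees are not narrow.

Define

$$L(r)=\left\lceil2\delta^{-2}\ln(8r/\delta^2)\right\rceil,$$

and again order the agents at random. A vertex $S$ of a narrow tree with $r$ vertices *succeeds* if it is an initial segment and both of the following hold:

- for $L(r)\le\ell\le|S|$, each $T\in X(S)$ contains at least $(1-\delta)\ell$ of the last $\ell$ agents of $S$;
- for $L(r)\le\ell\le|\bar S|$, each $T\in Y(S)$ contains at least $(1-\delta)\ell$ of the first $\ell$ agents of $\bar S$.

Condition on $S$ being an initial segment. By (5), each $T$ misses at most a fraction $\delta/2$ of the relevant set, $S$ or $\bar S$. By Hoeffding's inequality, the probability that some requirement fails is at most

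$$r\sum_{\ell\ge L(r)}e^{-\delta^2\ell/2}\ \le\ r\cdot\frac{\delta^2}{8r}\cdot\frac4{\delta^2}=\frac12 .$$

Thus $S$ succeeds with probability at least $\sqrt a/2^{a+1}$.

Suppose that $S\subsetneq S'$ both succeed, in trees with $r$ and $r'$ vertices. We claim that

$$|S'|-|S|<\max\{L(r),L(r')\}. \tag{6}$$

Otherwise the uniform distribution $w$ on $S'\setminus S$ gives weight at least $1-\delta$ to every member of $Y(S)\cup X(S')$. Since $w(S)=0$, we have $S\notin X(S')$. Since $|S\cap S'|=|S|>a/3$, (5) gives $S\notin Y(S')$. The two trees are therefore different, and Lemma 3 contradicts $k<3-2\delta$. This proves (6).

In any one order, successful vertices have distinct sizes. By (6), at most $L(2^j)$ of them lie in trees with at most $2^j$ vertices. Give each vertex of an $r$-vertex tree the weight $1/r$, and group the trees according to $2^{j-1}<r\le2^j$. The successful vertices then have total weight at most

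$$B=\sum_{j\ge1}2^{1-j}L(2^j),$$

which is finite and depends only on $\delta$.

Each narrow tree contributes at least $\sqrt a/2^{a+1}$ to the expectation of this total. So there are at most $2B\cdot2^a/\sqrt a$ narrow trees. Now (4) gives the claim with $c_k=1+6/\delta+2B$. $\square$

Since $\binom{a-1}{h-1}=\Theta(2^a/\sqrt a)$, Theorem 2(3) shows that part 2 has the right order for $2\le k<3$. All rows of the table in the introduction are now proved.

### Positive interpretation

Algorithm 1 reaches every bound $k\ge1$ within $\big(1+O(\sqrt{(\ln a)/a})\big)\,n_a(k)$ visits, uniformly in $k$. It needs no advance knowledge of its deadline.

The probes can be chosen by dynamic programming. Maintain the best surplus $g(U)$ of a partition of $U$ into singletons and probed coalitions, starting from $g=0$. After probing $S$, replace $g(U)$ by $\max\{g(U),u_S+g(U\setminus S)\}$ for all $U\supseteq S$. The same update handles step 3, and the total is $O(3^a)$ operations.

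The bound 3 needs much less computation. We charge unit cost for additions, subtractions, comparisons and operations on $O(a)$-bit words.

**Theorem 5.** *The bound 3 can be established with $2^{a-1}+O(1.89^a)$ visits and $O(a2^a)$ operations.*

**Proof.** In this proof, call $S$ *small* if $|S|<a/3$. Visit the bottom two levels, $P_0$, and $P_S$ for each small $S$. This reveals the surpluses of all small coalitions.

A *piece* is a possibly empty family of disjoint small coalitions that either has one member or covers at most $2a/9$ agents. A *bundle* is a union of two disjoint pieces, or of three disjoint pieces that together cover at most $4a/9$ agents. We will find a family of disjoint coalitions whose surplus is at least that of every bundle.

Dynamic programming gives the best partition of every set of at most $2a/9$ agents in

$$O\Big(\sum_{j\le2a/9}\binom aj2^j\Big)=O(1.99^a)$$

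operations. Let $b(U)$ be the largest surplus of a piece inside $U$. By taking maxima over deletions of one agent, we compute all $b(U)$ in $O(a2^a)$ operations. Maximizing $b(U)+b(\bar U)$ then handles bundles of two pieces.

For three pieces we use universal sets. Naor, Schulman and Srinivasan (1995) construct, for each $d\le a$, a family $\mathcal U$ of subsets of $A$ whose intersections with any $d$-element set include all subsets of that set. Its size and construction time are at most $2^dd^{O(\log d)}a^{O(1)}$. Take $d=\lfloor4a/9\rfloor$ and maximize

$$b(U)+b(U'\setminus U)+b\big(A\setminus(U\cup U')\big)\qquad(U,U'\in\mathcal U).$$

There are at most $2^{8a/9+o(a)}$ pairs, and some pair separates the three pieces of any given bundle.

Complete the best family found with singletons, and visit that node. By (1) and nonnegativity, every bundle now has total value at most $W$. So does every single coalition.

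Let a node have $3-p$ blocks that are not small, where $0\le p\le3$. Its small blocks cover at most $pa/3$ agents. It suffices to divide them into $p$ bundles, and the case $p=0$ is trivial.

Start with one piece per small block. Merge two pieces whenever they jointly cover at most $2a/9$ agents, and let $r$ pieces remain. By averaging over pairs, any $i\ge2$ of them cover more than $ia/9$ agents. Hence $r\le3p-1$. If $r\le2p$, group the pieces in pairs, adding empty pieces as needed. Three cases remain.

- If $(p,r)=(2,5)$, any three pieces cover fewer than $2a/3-2a/9=4a/9$ agents. Use a triple and a pair.
- If $(p,r)=(3,7)$, the three smallest pieces cover at most $3a/7<4a/9$ agents. Use that triple and two pairs.
- If $(p,r)=(3,8)$, any three pieces cover fewer than $a-5a/9=4a/9$ agents. Use two triples and a pair. $\square$

### Interpretation as an impossibility result

Fix any $c$ with $1/2<c<1$. For all large $a$, the best bound obtainable from $c\,2^a$ visits is exactly 3. Raising the budget from 51% to 99% of $2^a$ does not improve the guarantee at all.

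The earlier descent also proceeds in steps. Let $H$ be the binary entropy function. Fix an integer $K\ge3$ and a number $\gamma$ with $H(1/K)<\gamma<H(1/(K-1))$. By Theorems 3 and 4, the best bound obtainable from $2^{a-1}+2^{\gamma a}$ visits is exactly $K$ for all large $a$.

## Comparison to off-line algorithms

A short counting argument shows that on-line control is essential to the upper bounds above.

**Theorem 6.** *An off-line algorithm that establishes the bound $k$ visits at least $\big\lceil\lfloor a/2\rfloor/k\big\rceil!$ nodes.*

**Proof.** Put $j=\lceil h/k\rceil$. Pair the first $2h$ agents uniformly at random. Give these pairs value 1 and all other coalitions value 0. Then $V^*=h$, so some visited node must contain $j$ of the pairs. A fixed node does so with probability at most

$$\binom hj\prod_{i=0}^{j-1}\frac1{2h-1-2i}\le\frac1{j!}.$$

The union bound completes the proof. $\square$

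For constant $k$ this is $a^{\Omega(a)}$. The difference is already large for 24 agents. Rahwan et al. (2009) calculate that the algorithm of Sandholm et al. needs more than $2\times10^{13}$ visits beyond the bottom two levels to reach the bound 4. Algorithm 1 needs at most 55,431. It reaches the bound 3 within 536,131 such visits.

## Variants of the problem

### Anytime versus design-to-time search

A design-to-time algorithm knows its budget in advance. It can obtain the bound $a$ from $2^{a-1}$ visits, the bound $\lceil a/2\rceil$ from $2^{a-1}+1$, and the bound 1 from $2^a-a$. Algorithm 1 meets the first two targets and misses the third by one visit.

**Theorem 7.** *For every $a\ge4$, no on-line algorithm meets all three targets. Hence no on-line anytime algorithm is best at every budget.*

**Proof.** Suppose that one does, and consider its flat run. The first target forces it to begin with the bottom two levels. We claim that the second target forces the next node $Q$ to be $P_0$.

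If $Q$ repeats an earlier node, all singletons are isolated, and Lemma 2 rules out any bound below $a$. So $Q$ has at least three blocks. Suppose that $Q\ne P_0$, and let $R$ be the union of its blocks of size at least 2. Form $P$ by making the agents of $R$ singletons and pairing the other agents, with at most one left over. Then

$$|P|=|R|+\lceil(a-|R|)/2\rceil\ge\lceil a/2\rceil+1\ge3.$$

A block $S$ of $P$ can belong to $Q$ only if it is the leftover singleton. Its complement can belong to $Q$ only if $|S|=2$ and $S=\bar R$, in which case there is no leftover. Thus at most one block of $P$ is not isolated after these $2^{a-1}+1$ visits. Lemma 2 contradicts the second target, which proves the claim.

The first $2^a-a-1$ visits therefore include the bottom two levels and $P_0$. By (2), some nonzero function $V_x$ vanishes on all of these visits. For every proper coalition $S$,

$$V_x(P_S)+V_x(P_{\bar S})=V_x(\{S,\bar S\})+V_x(P_0)=0.$$

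Also $V_x(P_A)=0$. By (1), $V_x(P_S)\ne0$ for some proper $S$, so $V_x$ takes both signs.

Choose the sign of $x$ so that $V_x\le0$ at visit number $2^a-a$ of the flat run. For small $\varepsilon>0$, consider the game $v_S=|S|/a+\varepsilon x_S$. The algorithm makes the same first $2^a-a$ visits and has $W=1<V^*$. This contradicts the third target. $\square$

Sandholm et al. raised their hypothesis while discussing off-line algorithms. It holds there too, at least for infinitely many $a$.

**Theorem 8.** *For $a=6$, and for at least one of any three consecutive even numbers $a\ge4$, no ordering of the nodes attains the best off-line bound at every budget.*

**Proof.** Let $a=2h$. Call a node a *matching* if all its blocks have size at most 2. Let $m_j$ count the matchings with $j$ pairs, and let $E$ and $O$ be the sums of $m_j$ over even and odd $j$. We first prove the conclusion when $E>O$.

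Put $\kappa=h/(h-1)$. Searching everything except the $E$ matchings with an even number of pairs establishes $\kappa$. To see this, take an omitted matching $P$ and group its singletons in twos. Together with its pairs, this divides $A$ into $h$ sets of two agents. Splitting or merging any one of these sets gives a searched node, and one of the $h$ changes loses at most $V(P)/h$.

Suppose that an ordering is best at every budget, and let $F$ be its last $E$ nodes. The nodes outside $F$ establish $\kappa<a$, so there are more than $2^{a-1}$ of them. The first two targets of Theorem 7 are attainable off-line. By the proof of that theorem, $P_0$ is in position $2^{a-1}+1$. Hence $P_0\notin F$.

Take $P\in F$. Give its singleton blocks value $1/2$, its other blocks value 1, and all other coalitions value 0. Every other node misses a nonsingleton block of $P$ or two singleton blocks of $P$. Thus $V(P)\le\kappa(V(P)-1)$, which means $V(P)\ge h$. This forces $P$ to be a matching.

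Suppose that $F$ also contains a node $P'$ obtained by splitting a pair of $P$. Lower that pair's value to $1/2$. Every node other than $P$ and $P'$ still has value at most $V(P)-1$, but now $V(P)=h-1/2$. This is impossible, so no two members of $F$ differ by one split.

Let $y_j$ be the fraction of the $j$-pair matchings that lie in $F$, so that $y_0=0$. Splitting a random pair of a uniformly random $(j+1)$-pair matching gives a uniformly random $j$-pair matching. Therefore $y_j+y_{j+1}\le1$. Together with $y\ge0$, these constraints define a polytope with 0/1 vertices, because a path is bipartite. It follows that

$$|F|\le\sum_{j\in J}m_j$$

for some $J\subseteq\{1,\dots,h\}$ with no two consecutive elements.

The ratio $m_{j+1}/m_j=\binom{a-2j}2/(j+1)$ decreases, so the sequence $m_j$ is unimodal. Let $j^*\in J$ maximize $m_j$ over $J$. Move the $i$th element of $J$ on the left of $j^*$ to $j^*-2i$, and the $i$th on the right to $j^*+2i$. By unimodality no term decreases. All indices are now positive and have the same parity. Thus $|F|\le\max\{E-1,O\}<E$, a contradiction.

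It remains to find values of $a$ with $E>O$. Write $D_a=E-O$, for any number $a\ge0$ of agents. Conditioning on the last agent's block gives $D_{a+1}=D_a-aD_{a-1}$, with $D_0=D_1=1$. In particular $D_6=16$. Eliminating the odd indices gives, for even $a\ge2$,

$$D_{a+2}+2aD_a+a(a-1)D_{a-2}=0.$$

The three terms cannot all vanish, since running the recurrence backward would then give $D_0=0$. So one of them is positive. $\square$

### Observing more than the total

If a visit reveals the value of each block, the bottom two levels reveal the whole game, and one further visit reaches the optimum. By Theorems 3 and 4, this extra information saves a factor $2+o(1)$ for every $k<3$, and only a factor $1+o(1)$ for $k\ge3$.

An intermediate case is that the agents' stand-alone values are known. The proof of Theorem 4 depends on these values being hidden, and revealing them does change the answer.

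**Theorem 9.** *Suppose that the values $v_{\{i\}}$ are given in advance. Then the bound 2 can be established with $\frac34\,2^a+O(1.89^a)$ visits. For each fixed $k<2$ and all large $a$, the bound $k$ requires at least $2^a(1-2/\sqrt a)$ visits.*

**Proof.** Visit $P_0$ and probe all coalitions with $2\le|S|\le a/3$. Their values are now known. For $|R|\le a/3$, let $f(R)$ be the best value of a partition of $R$.

Consider the disjoint pairs $S,T$ of coalitions of size greater than $a/3$, in nonincreasing order of $f(A\setminus(S\cup T))$. If neither is matched yet, match them, and visit them together with a best partition of the remaining agents. Finally visit $P_S$ for each unmatched $S$ of size greater than $a/3$. These unmatched coalitions intersect pairwise, so there are at most $2^{a-1}$ of them. This phase therefore uses at most $(2^a+2^{a-1})/2$ visits.

A node with at most one open block has value at most $2W$, by Lemma 1. Otherwise it has exactly two open blocks $S,T$, and a remainder $R$. One of the two, say $S$, was matched no later than the moment this pair was considered. Then $v_S+f(R)\le W$ and $v_T\le W$.

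For the lower bound, announce $v_{\{i\}}=1/a$ and consider the flat run. Every large coalition must still occur in a visited node, so the observation graph and (4) apply. Choose one vertex from each tree. If $\tau>\binom ah$, Sperner's theorem gives two chosen vertices with $S\subsetneq S'$.

Starting from $v_T=|T|/a$, make the transfers in the proof of Lemma 3 with the amount $1/2-t/a$. The game stays nonnegative and consistent, and the singleton values are unchanged. It has a node of value $2-2t/a$, which exceeds $k$ for large $a$. Hence $\tau\le\binom ah\le2^a/\sqrt a$, and (4) finishes the proof. $\square$

## Related research on coalition structure generation

Sandholm et al. (1998; 1999) is the closest work. The search model, the threshold $2^{a-1}$, its uniqueness, the use of the top node and the three questions studied here all come from it.

Dang and Jennings (2004) obtain given bounds from smaller searches. Rahwan, Michalak and Jennings (2011) study the minimum subset that must be searched for a given bound. In both papers the subset is chosen before any value is seen, so Theorem 6 applies to it.

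A second line of research takes all coalition values as input and minimizes running time. It includes the $O(3^a)$ dynamic program of Yeh (1986), the anytime algorithm of Rahwan et al. (2009), and the hybrid of Michalak et al. (2016). Rahwan et al. (2015) give a survey. Björklund, Husfeldt and Koivisto (2009) achieve $2^aa^{O(1)}$ time for polynomially bounded integer values. Stoian (2026) uses min-plus matrix products to take min-sum subset convolution below $3^a$. These methods rely on individual coalition values, and we claim no improvement on their running times for exact optimization.

Several of our tools are borrowed. The surplus is the usual zero-normalization of a cooperative game. Learning a linear objective from a basis of feasible solutions is a standard idea in bandit optimization (Awerbuch and Kleinberg 2008), and probes combine it with Yeh's recursion. The weight $\psi$ is a dual feasible function from bin packing (Fekete and Schepers 2001). Averaging over disjoint sets is familiar from the study of families without many disjoint members (Kleitman 1968). The random orders in Theorem 4 extend the proof of Sperner's theorem by Lubell (1966).

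## Conclusions and future research

For nonnegative games with exactly observed totals, on-line control reduces the search needed for any constant guarantee from $a^{\Omega(a)}$ nodes to fewer than $2^a$. To first order there are only two costs: $2^{a-1}$ for every bound of at least 3, and $2^a$ for every bound below 3. One anytime algorithm is asymptotically best for all bounds together, although none is exactly best at all budgets.

Several finer questions remain open. We have not determined the order of $2^a-n_a(k)$ for fixed $1<k<2$. With known stand-alone values, we do not know the leading constant for $2\le k<3$. Theorem 8 leaves some numbers of agents uncovered. It would also be useful to know how the thresholds move when observations are noisy, or when a randomized algorithm may violate its bound with small probability.
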